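# The Realizability of Iterated Belief Change in Epistemic Spaces over Countable Boolean Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sauerwald and Thimm determined the epistemic spaces that admit AGM revision or AGM contraction in propositional logic over a finite signature. We extend both characterizations to every logic with classical connectives. For such logics with countably many formulas, we then determine exactly which spaces admit a revision operator satisfying the Darwiche–Pearl postulates. The criterion counts the states available for each belief set, and the second postulate alone forces it. For contraction, the corresponding iteration postulates add no requirement over a finite signature. Over a countably infinite signature, their realizability is $\boldsymbol\Sigma^1_1$-complete.

## 1 Introduction

An agent who changes her beliefs must end up in a state that she is able to hold. Epistemic spaces (Schwind, Konieczny, and Pino Pérez 2022) make this constraint explicit. A space lists the available states with their beliefs, and an operator must map every state and input back into the space. A set of postulates is *realizable* in a space if some such operator satisfies it.

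Sauerwald and Thimm (2024) settled realizability of the AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) for propositional logic over a finite signature. They named two directions for further work: iteration postulates, and more expressive logics, to which they conjectured that their results extend. This paper treats both.

Iteration changes the nature of the problem. For the AGM postulates, it only matters which belief sets occur in a space. Under the postulates of Darwiche and Pearl (1997), a state must also remember part of its predecessor. It therefore matters *how many* states share a belief set, and the number needed depends on the other belief sets of the space.

Our contributions are the following.

- **[Realizability of Iterated Revision]** The main result, Theorem 11, characterizes the spaces that admit Darwiche–Pearl revision in every countable Boolean logic. The spaces may have any cardinality. The same spaces admit natural, restrained and lexicographic revision. The iteration postulates are read for consistent first inputs; Proposition 15 gives the criterion without this convention.
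- **[Realizability of AGM Operators]** We characterize realizability of AGM contraction and of AGM revision in all Boolean logics, without assuming compactness or countability. For revision, the first, third and fourth Darwiche–Pearl postulates can always be added.
- **[Realizability of Iterated Contraction]** In finite logics, the iteration postulates of Chopra et al. (2008) are realizable whenever AGM contraction is. For propositional logic over a countably infinite signature, no Borel condition characterizes their realizability, even on countable spaces.
- **[Number of States]** With $n$ interpretations, $n$ finite, the smallest space that admits Darwiche–Pearl revision has $n!$ consistent states. For AGM revision, $n$ suffice.

All proofs are given in the supplementary material at the end of the paper.

## 2 Boolean Logics, Closed Sets and Expansions

A *Boolean logic* consists of a non-empty set $\mathcal L$ of formulas, a non-empty set $\Omega$ of interpretations, and a model set $[\![\alpha]\!]\subseteq\Omega$ for each formula. The set $\mathcal L$ is closed under $\neg$ and $\wedge$, which are interpreted as complement and intersection. Interpretations that satisfy the same formulas are identified. Entailment $\models$, equivalence $\equiv$, consistency and $\mathrm{Cn}$ are defined through models, and $K+\alpha=\mathrm{Cn}(K\cup\{\alpha\})$. We work in ZFC.

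The sets $[\![\alpha]\!]$ are called *definable*. The letters $U,V,W$ always denote definable sets. A logic is *finite* if it has finitely many definable sets, and *countable* if it has at most countably many. Propositional, modal and first-order logic over finite or countable signatures are countable Boolean logics. We write $\mathrm{PL}_\infty$ for propositional logic over the atoms $p_0,p_1,\dots$

A set is *closed* if it is an intersection of definable sets. The map $K\mapsto[\![K]\!]$ is an inclusion-reversing bijection from *belief sets*, that is, deductively closed sets, to closed sets. It satisfies $[\![K+\alpha]\!]=[\![K]\!]\cap[\![\alpha]\!]$ and $[\![K\cap K']\!]=[\![K]\!]\cup[\![K']\!]$. We call $N$ an *expansion* of $M$, written $N\sqsubseteq M$, if $N=M\cap V\neq\emptyset$ for some $V$. A subset of $\Omega$ is *dense* if it meets every non-empty definable set. An interpretation $\omega$ is *isolated* if $\{\omega\}$ is definable.

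Finitely many interpretations outside a closed set $M$ can be placed in pairwise disjoint definable sets that avoid $M$. Hence, if $\Omega\setminus M$ is finite, then all its elements are isolated and $M$ is definable. In particular, the elements of a finite definable set are isolated. In a finite logic, $\Omega$ is finite and all its subsets are definable.

## 3 Epistemic Spaces and Iterated Change

We use epistemic spaces in the form of Sauerwald and Thimm (2024), which allows inconsistent states.

**Definition 1.** An *epistemic space* $\mathbb E=\langle\mathcal E,\mathrm{Bel}\rangle$ consists of a non-empty set $\mathcal E$ of states and a map $\mathrm{Bel}$ from states to belief sets. An *operator* for $\mathbb E$ is a function $\mathcal E\times\mathcal L\to\mathcal E$.

We write $[\![\Psi]\!]$ for $[\![\mathrm{Bel}(\Psi)]\!]$ and put
$$\mathcal M=\{[\![\Psi]\!]\mid\Psi\in\mathcal E\},\qquad \mathcal F=\mathcal M\setminus\{\emptyset\},\qquad m(M)=|\{\Psi\in\mathcal E\mid[\![\Psi]\!]=M\}|.$$

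**Revision.** The following postulates are those of Darwiche and Pearl (1997).

**Definition 2.** An operator $\star$ is an *(AGM) revision operator* if it satisfies:

- (R1) $\alpha\in\mathrm{Bel}(\Psi\star\alpha)$.
- (R2) If $\mathrm{Bel}(\Psi)+\alpha$ is consistent, it equals $\mathrm{Bel}(\Psi\star\alpha)$.
- (R3) If $\alpha$ is consistent, so is $\mathrm{Bel}(\Psi\star\alpha)$.
- (R4) If $\alpha\equiv\beta$, then $\mathrm{Bel}(\Psi\star\alpha)=\mathrm{Bel}(\Psi\star\beta)$.
- (R5) $\mathrm{Bel}(\Psi\star(\alpha\wedge\beta))\subseteq\mathrm{Bel}(\Psi\star\alpha)+\beta$.
- (R6) If $\mathrm{Bel}(\Psi\star\alpha)+\beta$ is consistent, the converse of the inclusion in (R5) holds.

It is a *DP revision operator* if, for all consistent $\alpha$ and all $\beta$, it also satisfies:

- (DP1) If $\beta\models\alpha$, then $\mathrm{Bel}(\Psi\star\alpha\star\beta)=\mathrm{Bel}(\Psi\star\beta)$.
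- (DP2) If $\beta\models\neg\alpha$, then $\mathrm{Bel}(\Psi\star\alpha\star\beta)=\mathrm{Bel}(\Psi\star\beta)$.
- (DP3) If $\alpha\in\mathrm{Bel}(\Psi\star\beta)$, then $\alpha\in\mathrm{Bel}(\Psi\star\alpha\star\beta)$.
- (DP4) If $\neg\alpha\notin\mathrm{Bel}(\Psi\star\beta)$, then $\neg\alpha\notin\mathrm{Bel}(\Psi\star\alpha\star\beta)$.

Three standard kinds of revision can be described in a common form (Booth and Meyer 2006).

**Definition 3.** Suppose that a revision operator satisfies, for all consistent $\alpha$ and all $\beta$,
$$\mathrm{Bel}(\Psi\star\alpha\star\beta)=\begin{cases}\mathrm{Bel}(\Psi\star(\alpha\wedge\beta))&\text{if }(\dagger)\text{ holds,}\\ \mathrm{Bel}(\Psi\star\beta)&\text{otherwise.}\end{cases}$$
The operator is called

- *natural* (Boutilier 1996) if $(\dagger)$ is "$\neg\beta\notin\mathrm{Bel}(\Psi\star\alpha)$";
- *restrained* (Booth and Meyer 2006) if $(\dagger)$ is "$\neg\beta\notin\mathrm{Bel}(\Psi\star\alpha)$ or $\neg\alpha\notin\mathrm{Bel}(\Psi\star\beta)$";
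- *lexicographic* (Nayak 1994) if $(\dagger)$ is "$\alpha\wedge\beta$ is consistent".

Each version of $(\dagger)$ implies that $\alpha\wedge\beta$ is consistent. It follows directly that all three kinds satisfy (DP1)–(DP4).

**Contraction.** We use the AGM postulates in the form of Konieczny and Pino Pérez (2017). The iteration postulates are due to Chopra et al. (2008); see also Booth and Chandler (2016). They refer to the beliefs after a subsequent revision. We express these by the Levi identity, $\mathrm{Bel}(\Psi\mid\beta)=\mathrm{Bel}(\Psi\div\neg\beta)+\beta$, so that no revision operator has to exist.

**Definition 4.** An operator $\div$ is an *(AGM) contraction operator* if it satisfies:

- (C1) $\mathrm{Bel}(\Psi\div\alpha)\subseteq\mathrm{Bel}(\Psi)$.
- (C2) If $\alpha\notin\mathrm{Bel}(\Psi)$, then $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\div\alpha)$.
- (C3) If $\alpha\not\equiv\top$, then $\alpha\notin\mathrm{Bel}(\Psi\div\alpha)$.
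- (C4) $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\div\alpha)+\alpha$.
- (C5) If $\alpha\equiv\beta$, then $\mathrm{Bel}(\Psi\div\alpha)=\mathrm{Bel}(\Psi\div\beta)$.
- (C6) $\mathrm{Bel}(\Psi\div\alpha)\cap\mathrm{Bel}(\Psi\div\beta)\subseteq\mathrm{Bel}(\Psi\div(\alpha\wedge\beta))$.
- (C7) If $\beta\notin\mathrm{Bel}(\Psi\div(\alpha\wedge\beta))$, then $\mathrm{Bel}(\Psi\div(\alpha\wedge\beta))\subseteq\mathrm{Bel}(\Psi\div\beta)$.

It is a *DP contraction operator* if it also satisfies:

- (IC1) If $\beta\models\neg\alpha$, then $\mathrm{Bel}(\Psi\div\alpha\mid\beta)=\mathrm{Bel}(\Psi\mid\beta)$.
- (IC2) If $\beta\models\alpha$, then $\mathrm{Bel}(\Psi\div\alpha\mid\beta)=\mathrm{Bel}(\Psi\mid\beta)$.
- (IC3) If $\neg\alpha\in\mathrm{Bel}(\Psi\mid\beta)$, then $\neg\alpha\in\mathrm{Bel}(\Psi\div\alpha\mid\beta)$.
- (IC4) If $\alpha\notin\mathrm{Bel}(\Psi\mid\beta)$, then $\alpha\notin\mathrm{Bel}(\Psi\div\alpha\mid\beta)$.

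A kind of change is *realizable* in $\mathbb E$ if $\mathbb E$ has an operator of that kind.

## 4 Realizability of Iterated Contraction

Over a finite signature, AGM contraction is realizable exactly when $\mathcal M$ is closed under supersets. This is condition (ZC) of Sauerwald and Thimm (2024). The general criterion is as follows.

**Theorem 5.** *In any Boolean logic, AGM contraction is realizable in $\mathbb E$ if and only if $\mathbb E$ satisfies:*

- (ZC′) *For every $M\in\mathcal M$ and every non-empty $U$ disjoint from $M$, there is a non-empty closed $N\subseteq U$ such that $M\cup(N\cap V)\in\mathcal M$ for all $V$.*

In a finite logic, taking singletons for $U$ recovers (ZC). In infinite logics, (ZC) can fail although contraction is realizable.

**Example 6.** In $\mathrm{PL}_\infty$, take one state for each definable set. Then (ZC′) holds with $N=U$. However, $\emptyset\in\mathcal M$, and no singleton belongs to $\mathcal M$. So (ZC) fails even when restricted to closed supersets.

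In finite logics, iteration requires nothing further.

**Proposition 7.** *In a finite Boolean logic, DP contraction is realizable in $\mathbb E$ if and only if AGM contraction is.*

The situation in $\mathrm{PL}_\infty$ is very different. A *subspace* of an epistemic space is given by a non-empty subset of its states. If the space has a countably infinite set $A$ of states, its subspaces are thus points of the Cantor space $2^A$.

**Theorem 8.** *There is a countable epistemic space $\mathbb A$ over $\mathrm{PL}_\infty$, with at most two states per belief set, such that:*

1. *The set of subspaces of $\mathbb A$ in which DP contraction is realizable is $\boldsymbol\Sigma^1_1$-complete, and hence not Borel. The same holds for AGM contraction with (IC2) alone.*
2. *Some subspace of $\mathbb A$ has an AGM contraction operator, but none that satisfies (IC2).*

A condition on subspaces that quantifies only over states, formulas and natural numbers defines a Borel set. Therefore no countable list of such conditions characterizes realizability of DP contraction in $\mathrm{PL}_\infty$. For revision, in contrast, an explicit criterion exists.

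## 5 Realizability of Iterated Revision

Over a finite signature, AGM revision is realizable exactly when $\mathcal M$ contains all singletons and is closed under subsets. These are conditions (ZR1) and (ZR2) of Sauerwald and Thimm (2024). We first generalize this result and add three of the iteration postulates.

**Theorem 9.** *In any Boolean logic, the following are equivalent:*

1. *AGM revision is realizable in $\mathbb E$.*
2. *Some revision operator for $\mathbb E$ satisfies (DP1), (DP3) and (DP4).*
3. *$\mathbb E$ satisfies:*
   - (ZR1′) *Every non-empty definable set includes a member of $\mathcal F$.*
   - (ZR2′) *If $M\in\mathcal M$, then $M\cap V\in\mathcal M$ for all $V$.*

In a finite logic these conditions are (ZR1) and (ZR2). The space of Example 6 satisfies (ZR1′) and (ZR2′), but neither (ZR1) nor (ZR2).

To handle (DP2) we need two cardinal numbers. An *ordered partition* of $\Omega$ is a sequence $(B_0,\dots,B_k)$ of pairwise disjoint non-empty blocks with union $\Omega$. Its *tied part* is the union of the blocks that have more than one element.

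**Definition 10.** Let $M\in\mathcal F$. The *requirement* $\mathrm{req}(M)$ is defined as follows.

- If $\Omega\setminus M$ is finite, $\mathrm{req}(M)$ is the number of ordered partitions of $\Omega$ whose first block is $M$ and whose tied part belongs to $\mathcal M$.
- If $\Omega\setminus M$ is infinite, $\mathrm{req}(M)=\max\bigl(\aleph_0,\ |\{S\in\mathcal F\mid M\sqsubseteq S\}|\bigr)$.

The *capacity* of $M$ is $\mathrm{cap}(M)=\min\{m(N)\mid N\sqsubseteq M\}$.

**Theorem 11.** *In a countable Boolean logic, the following are equivalent for every epistemic space $\mathbb E$:*

1. *Some revision operator for $\mathbb E$ satisfies (DP2).*
2. *DP revision is realizable in $\mathbb E$.*
3. *Natural revision is realizable in $\mathbb E$.*
4. *Restrained revision is realizable in $\mathbb E$.*
5. *Lexicographic revision is realizable in $\mathbb E$.*
6. *$\mathbb E$ satisfies (ZR1′), (ZR2′) and:*
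   - (ZI1) *$m(M)\geq\mathrm{req}(M)$ for all $M\in\mathcal F$.*
   - (ZI2) *For every non-empty $U$,*
$$|\{M\in\mathcal F\mid M\cap U=\emptyset\}|\ \le\sum_{N\in\mathcal F,\ N\subseteq U}\mathrm{cap}(N).$$

*If $\mathcal F$ is countable, in particular if the logic is finite, then (ZI2) can be omitted.*

Condition (ZI1) counts the histories that must be kept apart although they end in the same beliefs. Condition (ZI2) asks that the states believing $U$ have room to remember every belief set that $U$ contradicts. In countable Boolean logics, Theorems 9 and 11 together settle realizability for all sixteen subsets of (DP1)–(DP4).

**Example 12.** Consider propositional logic over $\{a,b\}$. If $\mathcal M$ consists of $\emptyset$ and the four singletons, each singleton has requirement $3!=6$.

Now add $P=\{ab,a\overline b\}$ to $\mathcal M$. Then $\mathrm{req}(P)=2$, and the two singletons inside $P$ still have requirement $6$. The singletons $\{\overline ab\}$ and $\{\overline a\overline b\}$ now have requirement $8$, because $P$ can occur as a later block. Thus a new belief set raises the number of states needed for belief sets inconsistent with it.

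**Example 13.** In $\mathrm{PL}_\infty$, let $D$ be a countable dense set. Take one inconsistent state, and $\aleph_0$ states with model set $\{\omega\}$ for each $\omega\in[\![p_0]\!]\cup D$. This space satisfies (ZR1′), (ZR2′) and (ZI1). For $U=[\![\neg p_0]\!]$, the left side of (ZI2) is $2^{\aleph_0}$ and the right side is $\aleph_0$. So (ZI2) cannot be dropped in general.

Two special cases are particularly simple.

**Corollary 14.**

1. *In a finite Boolean logic with $n$ interpretations, the least number of consistent states of a space admitting DP revision is $n!$.*
2. *In $\mathrm{PL}_\infty$, let $\mathcal F$ be countable. Then DP revision is realizable if and only if AGM revision is realizable and $m(M)$ is infinite for all $M\in\mathcal F\setminus\{\Omega\}$.*

If the iteration postulates are also imposed for inconsistent $\alpha$, inconsistent states must remember their predecessors too.

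**Proposition 15.** *In a countable Boolean logic, $\mathbb E$ has a revision operator satisfying (DP1)–(DP4) for all $\alpha$, consistent or not, if and only if statement 6 of Theorem 11 holds and $m(\emptyset)\ge\sum_{M\in\mathcal F}\mathrm{req}(M)$.*

## 6 Consequences for the Joint Realizability of Revision and Contraction

We now ask which spaces support both kinds of iterated change. Let $F_k$ be the number of total preorders on a $k$-element set, so that $F_0,\dots,F_4=1,1,3,13,75$.

**Proposition 16.** *In a finite Boolean logic with $n$ interpretations, DP revision and DP contraction are both realizable in $\mathbb E$ if and only if $m(\emptyset)\ge1$ and $m(M)\ge F_{n-|M|}$ for all non-empty $M\subseteq\Omega$.*

Exactly $F_{n-|M|}$ total preorders on $\Omega$ have $M$ as their set of minimal elements. The condition therefore says that $\mathbb E$ contains an inconsistent state and a copy of the space of all total preorders.

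In $\mathrm{PL}_\infty$, joint realizability no longer forces all belief sets to occur. If they do all occur, the requirements become uncountable.

**Proposition 17.** *In $\mathrm{PL}_\infty$, the following hold:*

1. *Some countable space admits both DP revision and DP contraction.*
2. *A space in which every belief set occurs admits DP revision if and only if $m(M)\ge2^{\aleph_0}$ for all closed $M\notin\{\emptyset,\Omega\}$.*

## 7 Conclusion and Discussion

We characterized realizability of AGM change in all Boolean logics and of DP revision in all countable ones. For DP contraction, we gave the criterion in finite logics and showed that no Borel criterion exists in $\mathrm{PL}_\infty$.

**Realizability in Expressive Logics.** Theorems 5 and 9 contain the two main theorems of Sauerwald and Thimm (2024) as their finite cases. For Boolean logics they show in which form these theorems extend: the original conditions are no longer necessary, and (ZC′), (ZR1′) and (ZR2′) replace them. Klumpp and Ribeiro (2024) consider a closely related notion, namely families of theories that accommodate one-step contraction, in their study of computability in non-finitary logics.

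**The Role of (DP2).** Freund and Lehmann (1994) showed that (DP2) is incompatible with AGM revision on belief sets. They also obtained the other three postulates when revisions that conflict with the current beliefs do not depend on those beliefs. The construction for Theorem 9 uses their idea, as do the linear operators of Sauerwald and Thimm. Theorem 11 determines exactly how many states are needed to remove the incompatibility.

**Expressiveness of Epistemic Spaces.** Liberatore (2025) shows, over finite signatures, that natural, restrained and lexicographic revision reach every total preorder from the flat one and never merge plausibility classes. Our count of ordered partitions rests on similar observations, but the lower bound applies to every operator satisfying (DP2), on any space. Aravanis, Peppas, and Williams (2019) and Schwind, Konieczny, and Pino Pérez (2022) show that total preorders cannot represent all DP revision operators. Schwind, Konieczny, and Pino Pérez (2026) introduce canonical spaces to identify those that are sufficient or necessary for classes of iterated operators. Proposition 16 is in a similar spirit. Our question is whether an arbitrary given space carries at least one operator.

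**Open Problems.** Theorem 11 uses countability of the logic, and we leave the uncountable case open. It also remains to determine the infinite logics in which Proposition 7 holds, and to treat logics without classical negation.

## References

Alchourrón, C. E.; Gärdenfors, P.; and Makinson, D. 1985. On the logic of theory change: Partial meet contraction and revision functions. *J. Symb. Log.* 50.

Aravanis, T.; Peppas, P.; and Williams, M.-A. 2019. Observations on Darwiche and Pearl's approach for iterated belief revision. *IJCAI 2019*, 1509–1515.

Booth, R., and Chandler, J. 2016. Extending the Harper identity to iterated belief change. arXiv:1604.05419.

Booth, R., and Meyer, T. 2006. Admissible and restrained revision. *J. Artif. Intell. Res.* 26.

Boutilier, C. 1996. Iterated revision and minimal change of conditional beliefs. *J. Philos. Log.* 25.

Chopra, S.; Ghose, A.; Meyer, T.; and Wong, K.-S. 2008. Iterated belief change and the recovery axiom. *J. Philos. Log.* 37.

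Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. *Artif. Intell.* 89.

Freund, M., and Lehmann, D. 1994. Belief revision and rational inference. Technical report; arXiv:cs/0204032.

Grove, A. 1988. Two modellings for theory change. *J. Philos. Log.* 17.

Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

Klumpp, D., and Ribeiro, J. S. 2024. Effective AGM belief contraction: A journey beyond the finitary realm. arXiv:2409.09171.

Konieczny, S., and Pino Pérez, R. 2017. On iterated contraction: Syntactic characterization, representation theorem and limitations of the Levi identity. *SUM 2017*.

Liberatore, P. 2025. Iterated belief revision: From postulates to abilities. arXiv:2507.02319.

Nayak, A. C. 1994. Iterated belief change based on epistemic entrenchment. *Erkenntnis* 41.

Rott, H. 2001. *Change, Choice and Inference*. Oxford University Press.

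Sauerwald, K., and Thimm, M. 2024. The realizability of revision and contraction operators in epistemic spaces. *KR 2024*; arXiv:2407.20918.

Schwind, N.; Konieczny, S.; and Pino Pérez, R. 2022. On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. *KR 2022*.

Schwind, N.; Konieczny, S.; and Pino Pérez, R. 2026. Expressiveness of epistemic spaces for iterated belief change operators. *KR 2026*.

## A Supplementary Material

### A.1 Background

We describe operators by choice functions. This description is standard (see Grove 1988; Rott 2001). We include proofs because we assume neither finiteness nor compactness.

**Definition 18.** A *selection* is a map $f$ from definable sets to closed sets such that:

- (S1) $f(U)\subseteq U$, and $f(U)\ne\emptyset$ whenever $U\neq\emptyset$.
- (S2) If $f(U)\cap V\ne\emptyset$, then $f(U\cap V)=f(U)\cap V$.

An assignment $\Psi\mapsto f_\Psi$ of selections to states is *faithful* if $f_\Psi(\Omega)=[\![\Psi]\!]$ for every consistent $\Psi$.

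It suffices to check (S2) for $V\subseteq U$. By (S2), faithfulness gives $f_\Psi(U)=[\![\Psi]\!]\cap U$ whenever this intersection is non-empty.

We use two constructions.

- A well-ordered family $(N_i)$ of closed sets with dense union *generates* a selection. Put $f(\emptyset)=\emptyset$, and otherwise $f(U)=N_i\cap U$ for the least $i$ such that $N_i$ meets $U$. If $V\subseteq U$ meets $f(U)$, the same index is least for $V$, which gives (S2).
- For a closed set $M$ and a selection $h$, let $(M\triangleright h)(U)$ be $M\cap U$ if this is non-empty, and $h(U)$ otherwise. This is a selection. Indeed, if $V\subseteq U$ meets $(M\triangleright h)(U)$, the same case of the definition applies to $U$ and $V$.

**Lemma 19.**

1. *An operator $\star$ is a revision operator if and only if there is a faithful assignment with $[\![\Psi\star\alpha]\!]=f_\Psi([\![\alpha]\!])$.*
2. *An operator $\div$ is a contraction operator if and only if there is a faithful assignment with $[\![\Psi\div\alpha]\!]=[\![\Psi]\!]\cup f_\Psi([\![\neg\alpha]\!])$. In that case $\mathrm{Bel}(\Psi\mid\beta)$ has model set $f_\Psi([\![\beta]\!])$.*

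*Proof.* (1) Postulate (R4) says that the equation defines a function $f_\Psi$. Then (R1) and (R3) amount to (S1), and (R5) and (R6) amount to (S2). Given (S2), postulate (R2) amounts to faithfulness.

(2) Fix $\Psi$ and let $M=[\![\Psi]\!]$. Postulate (C5) says that $d([\![\neg\alpha]\!])=[\![\Psi\div\alpha]\!]$ defines a function. The other postulates read as follows.

- (C1), (C4): $M\subseteq d(U)\subseteq M\cup U$.
- (C2): if $M$ meets $U$, then $d(U)\subseteq M$.
- (C3): if $U\ne\emptyset$, then $d(U)$ meets $U$.
- (C6): $d(U\cup V)\subseteq d(U)\cup d(V)$.
- (C7): if $d(U\cup V)$ meets $V$, then $d(V)\subseteq d(U\cup V)$.

Assume these, and put $f(U)=d(U)\cap U$. Then $d(U)=M\cup f(U)$, and (S1) and faithfulness hold. For $V\subseteq U$, applying (C6) to $V$ and $U\setminus V$ gives
$$f(U)\cap V\subseteq f(V)\cup(M\cap V)=f(V).$$
If the left side is non-empty, (C7) gives the reverse inclusion. So (S2) holds.

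Conversely, let $d(U)=M\cup f(U)$ for a faithful selection $f$. Postulates (C1)–(C5) are immediate. By (S2), $f(U\cup V)\subseteq f(U)\cup f(V)$, which gives (C6). Faithfulness gives $d(W)\cap W=f(W)$ for all $W$, which is the last claim of the lemma. Hence, if $d(U\cup V)$ meets $V$, so does $f(U\cup V)$. Then $f(V)\subseteq f(U\cup V)$ by (S2), which gives (C7). ∎

For selections $f,g$ and a definable set $U$, consider the following conditions, each required for all $V$.

- (D1) If $V\subseteq U$, then $g(V)=f(V)$.
- (D2) If $V\cap U=\emptyset$, then $g(V)=f(V)$.
- (D3) If $f(V)\subseteq U$, then $g(V)\subseteq U$.
- (D4) If $f(V)$ meets $U$, then $g(V)$ meets $U$.

By Lemma 19, (DP$i$) is (D$i$) for $(f,U,g)=(f_\Psi,[\![\alpha]\!],f_{\Psi\star\alpha})$. Likewise, (IC$i$) is (D$i$) for $(f_\Psi,[\![\neg\alpha]\!],f_{\Psi\div\alpha})$.

**Lemma 20.** *Let $f=M\triangleright h$ and $N=f(U)$.*

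1. *For $g=N\triangleright h$, conditions (D1), (D3) and (D4) hold.*
2. *For $g=(M\cup N)\triangleright h$, conditions (D1)–(D4) hold.*

*Proof.* Note that $M\cap U\subseteq N\subseteq U$. Let $V\subseteq U$. If $N$ meets $V$, then in both cases $g(V)=N\cap V=f(V)$, by (S2). Otherwise $M$ misses $V$ as well, and $g(V)=h(V)=f(V)$. This proves (D1). In case 2, condition (D2) holds because $N$ misses every $V$ disjoint from $U$.

For (D3) and (D4) we may assume that $f(V)$ meets $U$. It suffices to show that $g(V)=f(V)$ or $g(V)\subseteq U$.

In case 1, if $N$ meets $V$, then $g(V)\subseteq U$. Otherwise $M\cap V$ misses $U$, so it is not $f(V)$ and must be empty. Then $g(V)=h(V)=f(V)$.

In case 2, if $M$ meets $U$, then $g=f$. Otherwise $M\cap V$ is again empty. Then $g(V)$ is either $N\cap V\subseteq U$ or $h(V)=f(V)$. ∎

For a selection $f$ and $U\ne\emptyset$, the three rules of Definition 3 take the form
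$$T(f,U)(V)=\begin{cases}f(U\cap V)&\text{if }(\dagger)\text{ holds,}\\ f(V)&\text{otherwise.}\end{cases}$$
For natural revision, $(\dagger)$ says that $f(U)$ meets $V$. For restrained revision, it says that $f(U)$ meets $V$ or $f(V)$ meets $U$. For lexicographic revision, it says that $U$ meets $V$.

**Lemma 21.** *For each of the three rules, $T(f,U)$ is a selection, $T(f,U)(\Omega)=f(U)$, and every value of $T(f,U)$ is a value of $f$.*

*Proof.* Only (S2) needs an argument. The natural rule yields $f(U)\triangleright f$.

The restrained rule yields $f(U)\triangleright f'$, where $f'(V)$ is $f(V)\cap U$ if this is non-empty, and $f(V)$ otherwise. If $W\subseteq V$ meets $f'(V)$, then $f(W)=f(V)\cap W$, and the same case applies to $V$ and $W$. So $f'(W)=f'(V)\cap W$, and $f'$ is a selection.

For the lexicographic rule, let $W\subseteq V$ meet $T(f,U)(V)$. Then $U$ meets $W$ if and only if it meets $V$. In either case, the claim follows from (S2) for $f$. ∎

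### A.2 Proofs

We fix one formula for each definable set, so that definable sets can serve as inputs.

**Proof of Theorem 5.** Let $\div$ be a contraction operator, let $[\![\Psi]\!]=M$, and let $U\neq\emptyset$ be disjoint from $M$. Put $N=f_\Psi(U)$. If $N\cap V$ is empty, then $M\cup(N\cap V)=M$. Otherwise it equals $M\cup f_\Psi(U\cap V)$, the model set of a contraction of $\Psi$. So (ZC′) holds.

Conversely, assume (ZC′). For $M\in\mathcal M$, choose a witness $N_U$ for each non-empty $U$ disjoint from $M$. Well-order these witnesses and put $M$ in front. This family has dense union, so it generates a selection $f_M$. Each value of $f_M$ has the form $M\cap V$ or $N_U\cap V$. Hence $M\cup f_M(V)\in\mathcal M$ for all $V$. For $[\![\Psi]\!]=M$, let $\Psi\div\alpha$ be a state with model set $M\cup f_M([\![\neg\alpha]\!])$. By Lemma 19 this is a contraction operator. ∎

**Proof of Proposition 7.** Suppose that AGM contraction is realizable. Applying (ZC′) to singletons shows that $\mathcal M$ is closed under supersets. Fix a selection $h$ and put $f_\Psi=[\![\Psi]\!]\triangleright h$. Let $\Psi\div\alpha$ be a state with model set $[\![\Psi]\!]\cup f_\Psi([\![\neg\alpha]\!])$. By Lemmas 19 and 20(2), this is a DP contraction operator. The converse is trivial. ∎

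**Proof of Theorem 8.** A *tree* is a subset of $\mathbb N^{<\mathbb N}$ closed under prefixes. We use the fact that the set of trees with an infinite branch is $\boldsymbol\Sigma^1_1$-complete (Kechris 1995, Theorem 27.1).

*The space.* Let $o$ be the interpretation that makes all atoms false, and let
$$W_i=[\![\neg p_0\wedge\dots\wedge\neg p_{i-1}\wedge p_i]\!].$$
The sets $W_i$ partition $\Omega\setminus\{o\}$. Choose pairwise disjoint countable sets $D_*\subseteq\Omega\setminus\{o\}$ and $D_t\subseteq W_{|t|}$, for $t\in\mathbb N^{<\mathbb N}$, such that $D_*$ is dense and $D_t$ meets every non-empty definable subset of $W_{|t|}$. These are countably many demands, and each can be met with a fresh point because non-empty definable sets are infinite. We call $t$ the *label* of the points of $D_t$.

The states of $\mathbb A$ are the pairs $(M,j)$, where $j\in\{0,1\}$ and $M$ is a finite subset of $\{o\}\cup D_*\cup\bigcup_tD_t$ that contains $o$. The model set of $(M,j)$ is $M$. Let $A$ be the set of these states.

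*Upper bound.* A non-empty $X\subseteq A$ admits an operator of the required kind if and only if some function $A\times\mathcal L\to A$ maps $X\times\mathcal L$ into $X$ and satisfies the postulates on $X$. This is a countable conjunction of Borel conditions on $2^A\times A^{A\times\mathcal L}$. Its projection to $2^A$ is $\boldsymbol\Sigma^1_1$.

*The reduction.* For a tree $\tau$, call a finite set $S\subseteq\bigcup_tD_t$ *admissible* if it is non-empty and its labels lie in $\tau$ and are pairwise comparable under the prefix order. Let $\mathbb E_\tau$ consist of the states $(M,j)$ such that

- $M=\{o\}$, or
- $M=\{o\}\cup S\cup E$ with $S$ admissible and $E\subseteq D_*$ finite.

Membership of each state depends on finitely many nodes, so $\tau\mapsto\mathbb E_\tau$ is continuous.

Suppose that $\mathbb E_\tau$ has a contraction operator satisfying (IC2). Let $\Psi_0=(\{o\},0)$ and $f=f_{\Psi_0}$. Each $f(W_i)$ is finite and non-empty. Choose $x_i\in f(W_i)$ and $V_i\subseteq W_i$ with $f(W_i)\cap V_i=\{x_i\}$. Then $f(V_i)=\{x_i\}$, so $\{o,x_i\}$ is a model set of $\mathbb E_\tau$. Hence $x_i$ has a label $t_i\in\tau$, and $|t_i|=i$.

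Put $\Psi_{k+1}=\Psi_k\div(\Omega\setminus V_k)$. The sets $V_i$ are pairwise disjoint, so induction with (D2) gives
$$[\![\Psi_k]\!]=\{o,x_0,\dots,x_{k-1}\}\quad\text{and}\quad f_{\Psi_k}(V_i)=\{x_i\}\ \text{ for all } i\ge k.$$
The labels $t_i$ are therefore pairwise comparable and form an infinite branch of $\tau$.

Conversely, let $b$ be an infinite branch of $\tau$. Let $D_b$ be the union of the sets $D_t$ over the finite prefixes $t$ of $b$. It is dense, because every non-empty definable set meets some $W_i$. Let $h_b$ and $h_*$ be the selections generated by enumerations of the singletons of $D_b$ and of $D_*$.

Say that a state $(M,j)$ of $\mathbb E_\tau$ has *type $b$* if $M=\{o\}$, or if $j=0$ and $M\subseteq\{o\}\cup D_b$. All other states have *type $*$*. Assign $M\triangleright h_b$ or $M\triangleright h_*$ to $(M,j)$ according to its type. With $U=[\![\neg\alpha]\!]$, define
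$$(M,j)\div\alpha=\begin{cases}(M,j)&\text{if }U=\emptyset\text{ or }U\text{ meets }M,\\ (M\cup h_b(U),0)&\text{otherwise, for type }b,\\ (M\cup h_*(U),1)&\text{otherwise, for type }*.\end{cases}$$
The result lies in $\mathbb E_\tau$ and has the same type as $(M,j)$. By Lemmas 19 and 20(2), this is a DP contraction operator. This proves both claims of statement 1.

*Statement 2.* Let $\tau$ be the tree of strictly decreasing sequences. It has no infinite branch, so no contraction operator for $\mathbb E_\tau$ satisfies (IC2). We check (ZC′). For $M\neq\{o\}$, take $N=\{x\}$ with $x\in D_*\cap U$. For $M=\{o\}$, choose $i$ such that $U$ meets $W_i$, and choose $t\in\tau$ of length $i$. Then take $N=\{x\}$ with $x\in D_t\cap U$. By Theorem 5, AGM contraction is realizable. ∎

**Proof of Theorem 9.** Clearly 2 implies 1.

Assume 1. Postulates (R1) and (R3) give (ZR1′). If $M\in\mathcal M$ meets $V$, then $M\cap V\in\mathcal M$ by (R2). Revising by a contradiction gives $\emptyset\in\mathcal M$. So 3 holds.

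Assume 3. By (ZR1′), a well-ordering of $\mathcal F$ generates a selection $h$. Put $f_\Psi=[\![\Psi]\!]\triangleright h$. By (ZR2′), all values of $f_\Psi$ lie in $\mathcal M$. Let $\Psi\star\alpha$ be a state with model set $f_\Psi([\![\alpha]\!])$. Lemmas 19 and 20(1) give 2. ∎

**Proof of Theorem 11.** Each of 3, 4 and 5 implies 2, and 2 implies 1. We show that 1 implies 6, and that 6 implies 3, 4 and 5.

***Necessity.*** Let $\star$ be a revision operator satisfying (DP2). Conditions (ZR1′) and (ZR2′) hold by Theorem 9. For each $S\in\mathcal M$, fix a state $\Psi_S$ with model set $S$. For $M\in\mathcal F$, let $\mathcal G_M=\{f_\Psi\mid[\![\Psi]\!]=M\}$. Steps 1 and 2 prove
$$|\mathcal G_M|\ge\mathrm{req}(M),\tag{1}$$
which implies (ZI1).

*Step 1: $\Omega\setminus M$ is finite.* Let $(B_0,\dots,B_k)$ be an ordered partition with $B_0=M$ and tied part $S\in\mathcal M$. All blocks are definable. Call a block $B$ *flat* in a state $\Phi$ if $f_\Phi(B)=B$.

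Every block is flat in $\Psi_S$. For singletons this follows from (S1). The other blocks are subsets of $S$, and for them it follows from faithfulness. Moreover, suppose that all blocks are flat in $\Phi$. Then $\Phi\star B_j$ has model set $B_j$, and all blocks are flat in it: $B_j$ by faithfulness, and the others by (D2).

Now consider
$$\Phi=\Psi_S\star B_k\star B_{k-1}\star\dots\star B_0,$$
which has model set $M$. Put $C_j=B_j\cup\dots\cup B_k$. Directly after the revision by $B_j$, the current selection maps $C_j$ to $B_j$, by faithfulness. All later inputs are disjoint from $C_j$, so (D2) gives $f_\Phi(C_j)=B_j$.

Since $C_0=\Omega$ and $C_{j+1}=C_j\setminus f_\Phi(C_j)$, the selection $f_\Phi$ determines the ordered partition. This proves (1).

*Step 2: $\Omega\setminus M$ is infinite.* For any $k\geq 1$, choose pairwise disjoint non-empty sets $U_1,\dots,U_k$ that avoid $M$. Let $W$ be their union, and put $\Phi_i=\Psi_M\star U_i\star(\Omega\setminus W)$. By (D2) and faithfulness,
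$$[\![\Phi_i]\!]=f_{\Psi_M}(\Omega\setminus W)=M,\qquad f_{\Phi_i}(W)=f_{\Psi_M\star U_i}(W)=f_{\Psi_M}(U_i).$$
The last set is a non-empty subset of $U_i$, so the selections $f_{\Phi_i}$ are distinct. Thus $\mathcal G_M$ is infinite.

Next, let $S\in\mathcal F$ with $S\ne M$ and $M=S\cap V$. The selection $g=f_{\Psi_S\star V}$ lies in $\mathcal G_M$, and (D2) gives $g(\Omega\setminus V)=S\setminus V$. So $S=M\cup g(\Omega\setminus V)$ is determined by the pair $(g,V)$. As the logic is countable, there are only $|\mathcal G_M|$ such pairs. This proves (1).

*Step 3: condition (ZI2).* Let $U\ne\emptyset$. For each $N\in\mathcal F$ with $N\subseteq U$, choose $V_N\subseteq U$ such that $N\cap V_N\ne\emptyset$ and $m(N\cap V_N)=\mathrm{cap}(N)$.

Given $M\in\mathcal F$ disjoint from $U$, put $N=f_{\Psi_M}(U)$ and $\Phi_M=\Psi_M\star V_N$. By (S2), $[\![\Phi_M]\!]=N\cap V_N$. By (D2),
$$f_{\Phi_M}(\Omega\setminus U)=f_{\Psi_M}(\Omega\setminus U)=M.$$
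So $M\mapsto\Phi_M$ is injective. Its values are states whose model set is one of the sets $N\cap V_N$, and there are at most $\sum_N\mathrm{cap}(N)$ such states. This proves (ZI2).

***Sufficiency.*** Assume (ZR1′), (ZR2′) and (ZI1). If $\mathcal F$ is uncountable, assume (ZI2) as well. Let $T$ be one of the three rules of Lemma 21. We construct a family of selections that is closed under $T$ and small enough to be assigned to the states of $\mathbb E$.

*Step 4: the selections.* Call a non-empty definable set *small* if it is a singleton, or if it has no isolated element and has infinite complement. Every non-empty $U$ includes a small set. This is clear if $U$ has an isolated element. Otherwise $U$ is infinite and splits into two non-empty definable parts. Neither part has an isolated element, so both are infinite, and hence both are small.

For each small $W$, choose a map
$$H_W:\mathcal F\to\{N\in\mathcal F\mid N\subseteq W\}.$$
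Such maps exist by (ZR1′). If $\mathcal F$ is uncountable, we choose them so that
$$|H_W^{-1}(N)|\le\mathrm{cap}(N)\quad\text{for all }N\in\mathcal F.\tag{2}$$
To see that this is possible, let $\lambda$ be the sum of $\mathrm{cap}(N)$ over all $N\in\mathcal F$ with $N\subseteq W$. All capacities are positive by (ZR2′), so at most $\lambda$ members of $\mathcal F$ lie inside $W$. By (ZI2), at most $\lambda$ members are disjoint from $W$. The map $M\mapsto(M\cap W,M\setminus W)$ is injective, and both components lie in $\mathcal M$. Hence $|\mathcal F|\le(\lambda+1)^2$. Since $\mathcal F$ is infinite, this gives $|\mathcal F|\le\lambda$, as needed.

Enumerate the small sets as $W_0,W_1,\dots$ For $M\in\mathcal F$, let $e_M$ be the selection generated by
$$M,\ H_{W_0}(M),\ H_{W_1}(M),\ \dots$$
This family has dense union, and $e_M(\Omega)=M$. Let $\mathcal O_M$ be the closure of $\{e_M\}$ under the maps $g\mapsto T(g,U)$ for $U\ne\emptyset$. It is countable because the logic is. By Lemma 21:

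> (3) Every non-empty value of a selection in $\mathcal O_M$ is an expansion of $M$ or of some $H_W(M)$.

In particular, all these values lie in $\mathcal F$. Put $\mathcal H=\bigcup_{M\in\mathcal F}\mathcal O_M$, and for $K\in\mathcal F$ put $\mathcal H_K=\{g\in\mathcal H\mid g(\Omega)=K\}$. The sets $\mathcal H_K$ partition $\mathcal H$, and $e_K\in\mathcal H_K$. Steps 5 and 6 show that $|\mathcal H_K|\le m(K)$.

*Step 5: $\Omega\setminus K$ is finite.* Let $g\in\mathcal H_K$, say $g\in\mathcal O_M$. Starting from $C_0=\Omega$, put $B_j=g(C_j)$ and $C_{j+1}=C_j\setminus B_j$ until the remainder is empty. The set $C_1=\Omega\setminus K$ consists of finitely many isolated interpretations. So all $C_j$ are definable, and the process yields an ordered partition $(B_0,\dots,B_k)$ with $B_0=K$.

This partition determines $g$. Indeed, if $B_j$ is the first block that meets $V$, then $V\subseteq C_j$, and (S2) gives $g(V)=B_j\cap V$.

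A block $B_j$ with more than one element is not contained in any small set. Such a small set would have infinite complement, which excludes $j=0$. It would also have no isolated element, which excludes $j\ge1$. By (3), every such block is therefore a subset of $M$. So the tied part $S$ is a definable subset of $M$, and $S=M\cap S\in\mathcal M$ by (ZR2′). Hence
$$|\mathcal H_K|\le\mathrm{req}(K)\le m(K).$$

*Step 6: $\Omega\setminus K$ is infinite.* By (ZI1), $\mu=m(K)$ is infinite. If $\mathcal F$ is countable, then so is $\mathcal H$, and we are done.

Otherwise, let $\mathcal A=\{S\in\mathcal F\mid K\sqsubseteq S\}$. Then $|\mathcal A|\le\mu$ by (ZI1), and $\mathrm{cap}(S)\le\mu$ for every $S\in\mathcal A$ by the definition of capacity. By (3), $\mathcal O_M$ meets $\mathcal H_K$ only if $M\in\mathcal A$, or $H_W(M)\in\mathcal A$ for some small $W$. By (2), there are at most
$$\mu+\aleph_0\cdot\mu\cdot\mu=\mu$$
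such sets $M$. Each $\mathcal O_M$ is countable, so $|\mathcal H_K|\le\mu$.

*Step 7: the operator.* For each $K\in\mathcal F$, choose a surjection $\Psi\mapsto f_\Psi$ from the states with model set $K$ onto $\mathcal H_K$. Assign arbitrary members of $\mathcal H$ to the inconsistent states. This assignment is faithful.

For consistent $\alpha$, let $\Psi\star\alpha$ be a consistent state whose selection is $T(f_\Psi,[\![\alpha]\!])$. Such a state exists because $\mathcal H$ is closed under $T$. By Lemma 21, its model set is $f_\Psi([\![\alpha]\!])$. For inconsistent $\alpha$, let $\Psi\star\alpha$ be an inconsistent state, which exists by (ZR2′).

By Lemma 19, $\star$ is a revision operator. By construction, it satisfies the equation of Definition 3 for the chosen rule. Condition (ZI2) was used only for uncountable $\mathcal F$, which proves the last sentence of the theorem. ∎

**Proof of Corollary 14.** (1) If revision is realizable, then $\mathcal M$ contains $\emptyset$ and all $n$ singletons. Each singleton is the first block of $(n-1)!$ ordered partitions with empty tied part. So (ZI1) demands at least $n!$ consistent states. If $\mathcal M$ contains no further sets, each requirement is exactly $(n-1)!$, and Theorem 11 shows that the bound is attained.

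(2) In $\mathrm{PL}_\infty$ no interpretation is isolated, so every closed $M\ne\Omega$ has infinite complement. Since $\mathcal F$ is countable, $\mathrm{req}(M)=\aleph_0$ for $M\in\mathcal F\setminus\{\Omega\}$. If $\Omega\in\mathcal F$, then $\mathrm{req}(\Omega)=1$. Now apply Theorems 9 and 11. ∎

**Proof of Proposition 15.** For inconsistent $\alpha$, every revision operator satisfies (DP1), (DP3) and (DP4), while (DP2) says that $f_{\Psi\star\alpha}=f_\Psi$. So every selection in use must also belong to an inconsistent state. The sets $\mathcal G_M$ are pairwise disjoint, and necessity follows from Theorem 11 and inequality (1).

For sufficiency, we first show that $|\mathcal H|\le\sum_{M\in\mathcal F}\mathrm{req}(M)$. In a finite logic this follows from Step 5. In an infinite logic, $\mathcal F$ is infinite by (ZR1′), so $|\mathcal H|\le\aleph_0\cdot|\mathcal F|=|\mathcal F|$. Moreover, every requirement is at least $1$. For $M$ with finite complement, this is witnessed by the partition that lists $M$ and then singletons. The inequality follows.

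In Step 7 we can therefore map the inconsistent states onto $\mathcal H$. For inconsistent $\alpha$, we let $\Psi\star\alpha$ be an inconsistent state with selection $f_\Psi$. ∎

**Proof of Proposition 16.** Suppose that both operators exist. Then $\emptyset\in\mathcal M$ by (ZR2′), and $\mathcal M$ is closed under supersets by (ZC′). So $\mathcal M$ contains all subsets of $\Omega$. Hence $\mathrm{req}(M)=F_{n-|M|}$, and (ZI1) gives the bounds.

Conversely, the bounds imply that $\mathcal M$ contains all subsets of $\Omega$ and that (ZI1) holds. Theorems 5 and 11 and Proposition 7 provide the operators. ∎

**Proof of Proposition 17.** (1) Let $D$ be a countable dense set, and take $\aleph_0$ states for each finite subset of $D$. DP revision is realizable by Theorem 9 and Corollary 14(2).

For contraction, let $h$ be generated by an enumeration of the singletons of $D$, and put $f_\Psi=[\![\Psi]\!]\triangleright h$. The set $[\![\Psi]\!]\cup f_\Psi([\![\neg\alpha]\!])$ is a finite subset of $D$. Let $\Psi\div\alpha$ be a state with this model set, and apply Lemmas 19 and 20(2).

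(2) Conditions (ZR1′) and (ZR2′) hold, and there are $2^{\aleph_0}$ closed sets. Let $M\notin\{\emptyset,\Omega\}$ be closed, and let $U\neq\emptyset$ be disjoint from $M$. Then $M\sqsubseteq M\cup\{\omega\}$ for each of the $2^{\aleph_0}$ interpretations $\omega\in U$. So $\mathrm{req}(M)=2^{\aleph_0}$. Since $\mathrm{req}(\Omega)=1$, the stated bounds are exactly (ZI1).

Under these bounds, every singleton has capacity at least $2^{\aleph_0}$, so (ZI2) holds too. The claim follows from Theorem 11. ∎
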